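# A Complete Productivity Classification for Modifier-based Inconsistency-Tolerant Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the eight modifiers of Baget et al. (2016a) can jointly behave on a Boolean conjunctive query, for ontologies made of constant-free existential rules and negative constraints. For each modifier we record the proportions of its ABoxes that entail and that contradict the query, and whether their intersection entails it. Four conditions characterize the records that occur. Three more cover every combination of the following restrictions: DL-Lite$_R$ ontologies, ground atomic queries, and closures derivable from consistent data. It follows that 26 inclusions in the productivity theorem of Baget et al. are false. We give the correct relation and extend it to all voting thresholds, to non-objection inference, and to all Boolean combinations of these semantics.

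## 1 Introduction

This paper concerns query answering over data that contradict an ontology. The usual approach evaluates queries on *repairs* of the data (Arenas, Bertossi, and Chomicki 1999; Lembo et al. 2010); see Bienvenu and Bourgaux (2016) for a survey. Baget et al. (2016a) obtain 32 semantics by pairing eight *modifiers* with four *inference strategies*. Their main result (Theorem 2) describes when all answers under one semantics are answers under another. They leave aside ground atomic queries, as well as parametrized and argued strategies. Later work studied rationality and complexity (Baget et al. 2016b), and introduced non-objection inference and examined its productivity (Benferhat et al. 2016). The number of repairs entailing a query has been studied from a computational angle, e.g. by Calautti, Console, and Pieris (2019).

Our main contribution is an exact description of the *answer profiles* that a knowledge base and a query can have (Theorem 1). A profile gives the precise outcome of the vote among the ABoxes of each modifier, together with the result of safe inference. The description holds for constant-free existential rules and in seven restricted settings. The question is analogous to realizability in argumentation (Dunne et al. 2015).

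We then derive a productivity theorem (Theorems 2 and 3) that goes beyond the earlier one in four ways. It corrects it, the earlier statement being false already for DL-Lite$_R$. It covers every threshold and non-objection inference. It settles the case of ground atoms. Finally, it determines which *sets* of semantics can accept a query together, whereas the earlier theorem only concerns pairs.

## 2 Preliminaries

An *ABox* is a finite set of ground atoms, called assertions. A *TBox* $\mathcal T$ is a finite set of existential rules, forming its positive part $\mathcal T_p$, and of negative constraints. Throughout, axioms have nonempty bodies and no constants, and equality is not used. A knowledge base (KB) is a pair $\mathcal K=\langle\mathcal T,\mathcal A\rangle$. A *query* is a Boolean conjunctive query.

An ABox $B$ is *consistent* if $\mathcal T\cup B$ has a model. Its *repairs* are its maximal consistent subsets. Its *closure* $Cl(B)$ is the set of assertions entailed by $\mathcal T_p\cup B$; these only use constants of $B$. We call $B$ *closed* if $Cl(B)=B$. Two standard facts will be needed.

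**Fact 1** (Calì, Gottlob, and Lukasiewicz 2012). If $B$ is consistent, then $\mathcal T\cup B$ and $\mathcal T_p\cup B$ entail the same queries.

**Fact 2** (Calvanese et al. 2007; Lembo et al. 2010). In DL-Lite$_R$, every inconsistent ABox has an inconsistent subset with at most two assertions.

Three operations act on sets of ABoxes (*MBoxes*). Operation $\mathsf R$ replaces each ABox by its repairs, $\mathsf C$ closes each ABox, and $\mathsf M$ keeps the ABoxes of maximum cardinality. The *modifiers* of Baget et al. (2016a), read from right to left, are
$$\mathsf{R},\ \mathsf{MR},\ \mathsf{CMR},\ \mathsf{MCMR},\ \mathsf{CR},\ \mathsf{MCR},\ \mathsf{RC},\ \mathsf{MRC}.$$
Applying a modifier $X$ to $\{\mathcal A\}$ gives a nonempty MBox $X(\mathcal A)$ of consistent ABoxes. We write $X\lhd Y$ for the following five pairs, which all satisfy $X(\mathcal A)\subseteq Y(\mathcal A)$:
$$\mathsf{MR}\lhd\mathsf R,\quad \mathsf{CMR}\lhd\mathsf{CR},\quad \mathsf{MCMR}\lhd\mathsf{CMR},\quad \mathsf{MCR}\lhd\mathsf{CR},\quad \mathsf{MRC}\lhd\mathsf{RC}.$$

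An *instance* is a pair $(\mathcal K,q)$. A *setting* is any subset of the following restrictions on instances.

- **DL:** $\mathcal T$ is a DL-Lite$_R$ TBox.
- **JUS:** $\mathcal K$ is *justified*, i.e., each assertion of $Cl(\mathcal A)$ lies in the closure of a consistent subset of $\mathcal A$, hence of a repair.
- **GR:** $q$ is a ground atom.

On justified KBs, $Cl(\mathcal A)$ coincides with the consistent closure of Lembo et al. (2010).

## 3 Answer Profiles for Inconsistency-Tolerant Query Answering

In this section, we define profiles, show on two examples where the earlier classification fails, and characterize the profiles that occur.

### Profiles and Inference Strategies

The *label* of a consistent ABox $B$ is $+$ if $\mathcal T\cup B\models q$. It is $-$ if $\mathcal T\cup B\cup\{q\}$ has no model, and $?$ otherwise.

**Definition 1.** A *profile* assigns to each modifier $X$ a rational probability distribution $v_X$ on $\{+,?,-\}$ and a bit $b_X$. We write $\Sigma_X$ for the set of labels with positive weight in $v_X$. In the *profile of an instance*, $v_X$ is the distribution of labels among the members of $X(\mathcal A)$, and $b_X=1$ iff $\mathcal T\cup\bigcap X(\mathcal A)\models q$.

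A *semantics* $\langle X,s\rangle$ accepts an instance under the following condition.

| Strategy $s$ | Condition |
|---|---|
| safe, $\cap$ | $b_X=1$ |
| universal, $\forall$ | $v_X(+)=1$ |
| threshold $t_\theta$, for $0\le\theta<1$ | $v_X(+)>\theta$ |
| non-objection, $nob$ | $v_X(+)>0$ and $v_X(-)=0$ |

The strategies of Baget et al. (2016a) are $\cap$, $\forall$, $maj=t_{1/2}$ and $\exists=t_0$. Non-objection is due to Benferhat et al. (2016), and is close to the argued inference of Benferhat, Dubois, and Prade (1997).

### Repairs of the Closure

Baget et al. (2016a, Fact 2) assert that inclusion induces a bijection from $\mathsf{CR}(\mathcal A)$ to $\mathsf{RC}(\mathcal A)$. They conclude that $\langle\mathsf{RC},s\rangle$ accepts whatever $\langle\mathsf{CR},s\rangle$ accepts. This fails for three of their four strategies. In the examples, all assertions concern one constant $a$, which we omit.

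**Example 1.** Let $\mathcal A=\{A,B\}$ and $q=\exists y\,P(a,y)$. Let $\mathcal T$ consist of $A\sqsubseteq\exists P$, $B\sqsubseteq\exists P$ and, for $t=1,2$, of $A\sqsubseteq A_t$, $B\sqsubseteq B_t$ and $A_t\sqsubseteq\neg B_t$. This is a justified DL-Lite$_R$ KB. Both repairs $\{A\}$ and $\{B\}$ entail $q$. The closure has the repairs
$$\{A,A_1,A_2\},\quad \{B,B_1,B_2\},\quad \{A_1,B_2\},\quad \{A_2,B_1\},$$
of which only two entail $q$. So the conclusion fails for $\forall$ and $maj$.

**Example 2.** Let $\mathcal A=\{A,B,Q\}$, $q=Q(a)$ and
$$\mathcal T=\{A\sqsubseteq A',\ B\sqsubseteq B',\ A\sqsubseteq\neg B,\ A'\sqcap B'\sqcap Q\sqsubseteq\bot\}.$$
This KB is justified, and both repairs $\{A,Q\}$ and $\{B,Q\}$ contain $q$. The closure has the repairs $\{A,A',Q\}$, $\{B,B',Q\}$, $\{A,A',B'\}$ and $\{B,A',B'\}$. So the conclusion also fails for $\cap$.

The original CAR and ICAR semantics (Lembo et al. 2010) use only those repairs of the consistent closure that include a repair of $\mathcal A$. The distinction between the two kinds of repairs comes from that definition and is not ours. Our results concern $\mathsf{RC}$ as Baget et al. define it, and do not contradict those of Lembo et al.

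### Which Profiles Occur

**Theorem 1** [Realizable profiles]. *Fix any of the eight settings. A profile is the profile of an instance of this setting iff it satisfies P1–P4 and those of P5–P7 whose restrictions belong to the setting.*

- **P1.** $v_{\mathsf R}=v_{\mathsf{CR}}$, $\ v_{\mathsf{MR}}=v_{\mathsf{CMR}}$, $\ b_{\mathsf R}\le b_{\mathsf{CR}}$ and $b_{\mathsf{MR}}\le b_{\mathsf{CMR}}$.
- **P2.** If $X\lhd Y$, then $\Sigma_X\subseteq\Sigma_Y$ and $b_Y\le b_X$.
- **P3.** $\Sigma_{\mathsf R}\cap\{+,-\}\subseteq\Sigma_{\mathsf{RC}}$.
- **P4.** If $b_X=1$, then $\Sigma_X=\{+\}$.
- **P5** (DL and JUS). $b_{\mathsf{CR}}\le b_{\mathsf{RC}}$. Moreover, if $-\in\Sigma_{\mathsf{RC}}$, then $-\in\Sigma_{\mathsf R}$.
- **P6** (GR). If $X\notin\{\mathsf R,\mathsf{MR}\}$ and $\Sigma_X=\{+\}$, then $b_X=1$. Moreover, $\{+,?\}\not\subseteq\Sigma_{\mathsf{RC}}$.
- **P7** (GR and JUS). If $+\in\Sigma_{\mathsf{RC}}$, then $+\in\Sigma_{\mathsf R}$.

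The proof is in the appendix. Its main step builds a KB with prescribed repairs and prescribed additional repairs of the closure. In the justified case, each additional repair combines consequences of two ordinary ones, and one such pair can generate arbitrarily many of them. This decouples $v_{\mathsf{RC}}$ from $v_{\mathsf R}$. The TBox and the query depend on the profile.

Apart from the two equalities in P1, the conditions only say which weights may vanish. There is therefore no quantitative relation between modifiers. For instance, for every rational $0<\varepsilon<1$, there are a justified KB and a ground atom that follows from the intersection of the repairs, follows from a fraction $\varepsilon$ of $\mathsf{RC}(\mathcal A)$, and contradicts every member of $\mathsf{MRC}(\mathcal A)$.

## 4 Pairwise and Joint Comparison w.r.t. Productivity

**Definition 2.** In a given setting, $S\sqsubseteq S'$ means that semantics $S'$ accepts every instance that $S$ accepts. A subset $U$ of a family of semantics is *realizable* if some instance of the setting is accepted by the members of $U$ and by no other member of the family.

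Knowing the realizable sets amounts to knowing all valid Boolean combinations of acceptance statements. We first list the basic inclusions. Strategies other than $nob$ are ordered by $\cap\le\forall\le t_\theta\le t_{\theta'}$ for $\theta\ge\theta'$.

**Proposition 1** [Same strategy]. *Each arrow $X\to Y$ in row $s$ of Table 1 gives an inclusion $\langle X,s\rangle\sqsubseteq\langle Y,s\rangle$, under the restrictions indicated.*

| $s$ | In every setting | Under restrictions |
|---|---|---|
| $\cap$ | $\mathsf R\to\mathsf{CR}$; $\ \mathsf{MR}\to\mathsf{CMR}$; $\ Y\to X$ for $X\lhd Y$ | DL and JUS: $\mathsf{CR}\to\mathsf{RC}$ |
| $\forall$ | $\mathsf R\leftrightarrow\mathsf{CR}$; $\ \mathsf{MR}\leftrightarrow\mathsf{CMR}$; $\ Y\to X$ for $X\lhd Y$ | |
| $t_\theta$, $\theta>0$ | $\mathsf R\leftrightarrow\mathsf{CR}$; $\ \mathsf{MR}\leftrightarrow\mathsf{CMR}$ | |
| $\exists$ | $\mathsf R\leftrightarrow\mathsf{CR}$; $\ \mathsf{MR}\leftrightarrow\mathsf{CMR}$; $\ X\to Y$ for $X\lhd Y$; $\ \mathsf R\to\mathsf{RC}$ | GR and JUS: $\mathsf{RC}\to\mathsf R$ |

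*Table 1: Basic inclusions for a fixed strategy.*

**Proposition 2** [Same modifier]. *If $s\le s'$, then $\langle X,s\rangle\sqsubseteq\langle X,s'\rangle$. Under GR, also $\langle X,\forall\rangle\sqsubseteq\langle X,\cap\rangle$ for $X\notin\{\mathsf R,\mathsf{MR}\}$.*

These inclusions account for all dependencies between the semantics.

**Theorem 2** [Joint productivity]. *Fix a setting and a finite set $\Theta\subseteq[0,1)$ containing $0$. Consider the semantics with strategies $\cap$, $\forall$ and $t_\theta$ for $\theta\in\Theta$.*

1. *A set of these semantics is realizable iff it is upward closed under the inclusions of Propositions 1 and 2 that apply to the setting.*
2. *The relation $\sqsubseteq$ on them is the reflexive and transitive closure of those inclusions.*

Since $\Theta$ is arbitrary, this compares any two threshold semantics. Taking $\Theta=\{0,1/2\}$ gives the original 32 semantics.

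**Corollary 1.** *Exactly 26 of the inclusions asserted by Theorem 2 of Baget et al. (2016a) are false. They remain false under DL alone and under JUS alone. Exactly 12 remain false for justified DL-Lite$_R$ KBs.*

With non-objection, pairwise comparisons no longer suffice. Let $\preceq$ be the least preorder on modifiers that contains $\lhd$ and satisfies
$$\mathsf R\preceq\mathsf{CR}\preceq\mathsf R,\qquad \mathsf{MR}\preceq\mathsf{CMR}\preceq\mathsf{MR},\qquad \mathsf R\preceq\mathsf{RC},$$
as well as $\mathsf{RC}\preceq\mathsf R$ when the setting contains DL and JUS.

**Theorem 3** [Non-objection]. *Add the eight semantics $\langle X,nob\rangle$ to the family of Theorem 2. A set is realizable iff it is closed under the applicable inclusions of Propositions 1 and 2 and under the following rules:*

- **N1.** $\langle X,\forall\rangle$ implies $\langle X,nob\rangle$, which implies $\langle X,\exists\rangle$.
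- **N2.** If $X\preceq Y$, then $\langle Y,nob\rangle$ and $\langle X,\exists\rangle$ together imply $\langle X,nob\rangle$.
- **N3** (GR). If $X\in\{\mathsf{RC},\mathsf{MRC}\}$, then $\langle X,nob\rangle$ implies $\langle X,\forall\rangle$.

*In particular, $S\sqsubseteq S'$ iff $S'$ belongs to the least closed set containing $S$.*

For example, $\langle\mathsf R,nob\rangle$ and $\langle\mathsf{MR},\exists\rangle$ jointly imply $\langle\mathsf{MR},nob\rangle$, although neither does so alone.

## 5 Conclusion

We have characterized the answer profiles of the eight modifiers in eight settings, and derived a corrected and extended productivity classification. Any further strategy that depends only on the profile, such as accepting $q$ when more ABoxes entail it than contradict it, can be compared with the others by inspecting P1–P7. We have not determined the profiles obtainable from a fixed TBox, nor treated the original CAR repairs as an additional modifier. Both are natural next steps.

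## Appendix

### Section 3: Answer Profiles for Inconsistency-Tolerant Query Answering

#### Proof of Theorem 1, Part 1: the conditions are necessary

*P1–P4.* A consistent ABox and its closure have the same models with $\mathcal T$, hence the same label. For a repair $B$ of $\mathcal A$, maximality gives $Cl(B)\cap\mathcal A=B$. So closure is a label-preserving bijection from $\mathsf R(\mathcal A)$ to $\mathsf{CR}(\mathcal A)$, and from $\mathsf{MR}(\mathcal A)$ to $\mathsf{CMR}(\mathcal A)$. It can only enlarge intersections, which gives P1.

A subfamily has no new labels and has a larger or equal intersection, which gives P2. Every repair of $\mathcal A$ extends to a repair of $Cl(\mathcal A)$, and the labels $+$ and $-$ pass to consistent supersets. This gives P3, and the same monotonicity gives P4.

*P5.* Suppose that $\alpha\in\bigcap\mathsf{CR}(\mathcal A)$ is missing from some $C\in\mathsf{RC}(\mathcal A)$. Then $C\cup\{\alpha\}$ is inconsistent, while $C$ and $\{\alpha\}$ are consistent. By Fact 2, $\{\alpha,\beta\}$ is inconsistent for some $\beta\in C$. By JUS, $\beta$ lies in a member of $\mathsf{CR}(\mathcal A)$. That member also contains $\alpha$, a contradiction. Hence $b_{\mathsf{CR}}\le b_{\mathsf{RC}}$.

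Now let $C\in\mathsf{RC}(\mathcal A)$ have label $-$. Let $B_q$ be the ABox obtained from $q$ by replacing its variables with fresh constants. Then $C\cup B_q$ is inconsistent. By Fact 2, either $B_q$ is inconsistent, or $\{\beta\}\cup B_q$ is inconsistent for some $\beta\in C$. In the first case every repair has label $-$. In the second, JUS gives a repair whose closure contains $\beta$, and this repair has label $-$.

*P6 and P7.* By Fact 1, a consistent $B$ entails the ground atom $q$ iff $q\in Cl(B)$. Repairs of $Cl(\mathcal A)$ are closed by maximality. So all members of $X(\mathcal A)$ are closed when $X\notin\{\mathsf R,\mathsf{MR}\}$. If they all entail $q$, their intersection contains $q$.

If $+\in\Sigma_{\mathsf{RC}}$, then $q\in Cl(\mathcal A)$. Each repair of $Cl(\mathcal A)$ then contains $q$ or is inconsistent with it, so $?\notin\Sigma_{\mathsf{RC}}$. Under JUS, $q$ also lies in the closure of a repair of $\mathcal A$, so $+\in\Sigma_{\mathsf R}$. ∎

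#### Proof of Theorem 1, Part 2: construction of the KB

Fix a setting and a profile satisfying its conditions. If the setting contains neither DL nor JUS, we add DL, which leaves the conditions unchanged. So at least one of the two holds. We speak of the *explicit case* when GR holds and $+\in\Sigma_{\mathsf{RC}}$.

**Indices.** A finite set labelled within $\Sigma_X$ can be *filled to* $v_X$: we add at least two fresh labelled elements so that the labels have distribution exactly $v_X$. It suffices to take as total size a large multiple of the denominators of $v_X$. Conditions P1 and P2 allow the fillings in steps 1 and 3 below.

1. Fill three empty sets to $v_{\mathsf{MCMR}}$, $v_{\mathsf{MCR}}$ and $v_{\mathsf{MRC}}$, obtaining disjoint sets $I_{\mathsf{MCMR}}$, $I_{\mathsf{MCR}}$ and $H^*$. Fill $I_{\mathsf{MCMR}}$ to $v_{\mathsf{MR}}$, obtaining $I_{\mathsf{MR}}$.

2. Create disjoint pairs of fresh indices, called *donors*. Each pair has a *colour* in $\Sigma_{\mathsf{RC}}$. There is:
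   - a *private* pair for each $j\in H^*$, coloured with the label of $j$;
   - a *common* pair of each colour in $\Sigma_{\mathsf{RC}}$;
   - one further pair $(e^1,e^2)$, with a colour in $\Sigma_{\mathsf{MRC}}$.

   Label each donor with the colour of its pair if this colour is in $\Sigma_{\mathsf R}$, and with any element of $\Sigma_{\mathsf R}$ otherwise.

3. Fill the union of $I_{\mathsf{MR}}$, $I_{\mathsf{MCR}}$ and the donors to $v_{\mathsf R}$. Call the result $I$ and its labelling $\ell$. Put $I_{\mathsf R}=I_{\mathsf{CR}}=I$ and $I_{\mathsf{CMR}}=I_{\mathsf{MR}}$.

4. Define a second labelling $\lambda:I\to\Sigma_{\mathsf{RC}}$. If $\ell(i)\in\Sigma_{\mathsf{RC}}$, put $\lambda(i)=\ell(i)$. Otherwise $\ell(i)={?}$ by P3, and we put $\lambda(i)=+$ if $+\in\Sigma_{\mathsf{RC}}$, and $\lambda(i)=-$ if $\Sigma_{\mathsf{RC}}=\{-\}$. Extend $\lambda$ to $H^*$ by the labels of step 1.

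5. Fill $I\cup H^*$, labelled by $\lambda$, to $v_{\mathsf{RC}}$. Call the result $J$, keep the name $\lambda$ for its labelling, and put $H=J\setminus I$.

For $j\in H$, let $(d_j^1,d_j^2)$ be its private pair if $j\in H^*$, and the common pair of colour $\lambda(j)$ otherwise. The set $I$ will index the repairs, and $J$ the repairs of the closure.

**Symbols.** We introduce concept names, called *symbols*. Each symbol $x$ has a nonempty *scope* $\sigma(x)\subseteq J$ and a set of *sources* $\delta(x)\subseteq\sigma(x)\cap I$. Under JUS they are as follows, with $t\in\{1,2\}$.

| Symbols | Scope | Sources |
|---|---|---|
| $k_i$, for $i\in I$ | $\{i\}$ | $\{i\}$ |
| $r$ and $c$ | $J$ if DL and JUS both hold, otherwise $I$ | $I$ |
| $m$ | $I_{\mathsf{MR}}$ | $I_{\mathsf{MR}}$ |
| $u$ | $I_{\mathsf{MCMR}}$ | $I_{\mathsf{MCMR}}$ |
| a block $W$ of $3n$ symbols | $I_{\mathsf{MCR}}$ | $I_{\mathsf{MCR}}$ |
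| $h_j^t$, for $j\in H$ | $\{j,d_j^t\}$ | $\{d_j^t\}$ |
| a block $Z^t$ of $2n$ symbols | $H^*\cup\{e^t\}$ | $\{e^t\}$ |
| $g^t$ | $J$ | $\{e^t\}$ |

Without JUS, the last three rows have scopes $\{j\}$, $H^*$ and $J$ respectively, and no sources.

In the explicit case only, we also introduce:

- a symbol $Q$ with scope $\lambda^{-1}(+)$ and sources $\ell^{-1}(+)$;
- for each $i\in I$ with $\ell(i)\ne+$, a new symbol with the scope and sources of $k_i$;
- for each $j\in H$ with $\lambda(j)\ne+$, a new symbol with the scope and sources of $h_j^1$.

We choose $n$ larger than the number of symbols outside the three blocks. A set of symbols is identified with the ABox asserting them of a constant $a$. For $i\in I$ and $j\in J$, put
$$D_i=\{x: i\in\delta(x)\},\qquad C_j=\{x:j\in\sigma(x)\}.$$
Let $R_i=\{k_i,r,m\}$ for $i\in I_{\mathsf{MR}}$, and $R_i=\{k_i,r\}$ for the other $i\in I$. Then $R_i\subseteq D_i\subseteq C_i$.

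**The KB.** The ABox $\mathcal A$ consists of $r$, $m$ and all $k_i$. The TBox $\mathcal T_0$ contains:

- $k_i\sqsubseteq x$ for all $i\in I$ and $x\in D_i$;
- $\sqcap B\sqsubseteq\bot$ for every minimal set $B$ of symbols that is included in no $C_j$, where $\sqcap B$ is the conjunction of its members.

Without JUS, we also add an assertion $\omega(a)$, the axiom $\omega\sqsubseteq\neg\omega$, and $\omega\sqsubseteq x$ for every symbol $x$. The name $\omega$ is not counted as a symbol.

**Lemma 1.** *In $\langle\mathcal T_0,\mathcal A\rangle$, all $D_i$ and $C_j$ are closed, $Cl(R_i)=D_i$, and a set of symbols is consistent iff it is included in some $C_j$. Moreover:*

1. *$X(\mathcal A)=\{R_i:i\in I_X\}$ for $X\in\{\mathsf R,\mathsf{MR}\}$;*
2. *$X(\mathcal A)=\{D_i:i\in I_X\}$ for $X\in\{\mathsf{CR},\mathsf{CMR},\mathsf{MCMR},\mathsf{MCR}\}$;*
3. *$\mathsf{RC}(\mathcal A)=\{C_j:j\in J\}$ and $\mathsf{MRC}(\mathcal A)=\{C_j:j\in H^*\}$.*

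*Distinct indices give distinct ABoxes. If the setting contains JUS, the KB is justified.*

*Proof.* The closure of a set $B$ of symbols is $B\cup\bigcup_{k_i\in B}D_i$. Among the sets $D_{i'}$ and $C_j$, the symbol $k_i$ occurs only in $D_i$ and $C_i$. This proves the claims on closures. The claim on consistency then follows from the choice of the constraints.

Under JUS every symbol has a source (for $Q$, by P7), hence lies in some $Cl(R_i)$. So $Cl(\mathcal A)$ contains all symbols and the KB is justified. Without JUS, all symbols follow from $\omega(a)$, which belongs to no consistent set.

The sets $C_j$ are pairwise incomparable. Indeed, only $C_i$ contains $k_i$, and for $j\in H$ only $C_j$ contains both $h_j^1$ and $h_j^2$. They are therefore the repairs of $Cl(\mathcal A)$. Since $C_i\cap\mathcal A=R_i$ for $i\in I$, and $C_j\cap\mathcal A\subseteq\{r\}$ for $j\in H$, the repairs of $\mathcal A$ are the $R_i$. The largest ones are indexed by $I_{\mathsf{MR}}$.

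For the remaining selections, observe that outside the explicit case:

- for $i\in I_{\mathsf{MR}}$, $D_i$ consists of $k_i,r,c,m$, together with $u$ iff $i\in I_{\mathsf{MCMR}}$;
- for $i\in I_{\mathsf{MCR}}$, $D_i=\{k_i,r,c\}\cup W$;
- for $j\in H^*$, $C_j$ is $\{h_j^1,h_j^2,g^1,g^2\}\cup Z^1\cup Z^2$, together with $r,c$ if DL and JUS both hold.

In the explicit case, each of these sets has exactly one more symbol. The first item settles $\mathsf{MCMR}$. The sets in the second item have a common size above $3n$. Any other $D_i$ avoids $W$ and meets at most one block $Z^t$, so it has size below $3n$. The sets in the third item have a common size above $4n$. Any other $C_j$ meets at most one block, so it has size below $4n$. ∎

The next lemma uses the classical duality between Helly families and conformal hypergraphs (Berge 1989).

**Lemma 2.** *If the setting contains DL, every family of pairwise intersecting scopes has a common index. Hence $\mathcal T_0$ is a DL-Lite$_R$ TBox.*

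*Proof.* Without JUS, any two scopes other than $\sigma(Q)$ are nested or disjoint. Those in the family thus form a chain. Its least member meets $\sigma(Q)$ if the latter is in the family, and we are done.

Assume JUS. We may discard the scope $J$, and the claim is clear if the family contains a singleton. Call the sets $\{j,d_j^t\}$ *edges*, and the sets $H^*\cup\{e^t\}$ *$Z$-scopes*. All of these are disjoint from $I_{\mathsf{MR}}$, $I_{\mathsf{MCMR}}$ and $I_{\mathsf{MCR}}$. If one of the latter three sets is in the family, the chain argument applies again. It remains to treat families made of edges, $Z$-scopes and possibly $\sigma(Q)$.

If $Q$ exists, P5–P7 give $\Sigma_{\mathsf{RC}}\subseteq\Sigma_{\mathsf R}$. For each donor, both $\ell$ and $\lambda$ then equal its colour. Hence $\lambda$ is constant on each edge, and $\lambda(e^t)$ is the label of some member of $H^*$. So $\sigma(Q)$ includes every edge it meets, and it meets $H^*$ whenever it meets a $Z$-scope. This settles families without edges.

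Edges join $H$ to $I$, and pairwise intersecting edges of a bipartite graph have a common vertex. If the family also contains a $Z$-scope, each of its edges has an endpoint in $H^*$, because $e^1$ and $e^2$ lie on no edge. Since members of $H^*$ have private donors, this endpoint is the same for all the edges, and it lies in both $Z$-scopes. In either case, the edges and $Z$-scopes of the family have a common index. As this index lies on an edge, it is also in $\sigma(Q)$ if $\sigma(Q)$ belongs to the family.

It follows that each minimal set of symbols included in no $C_j$ has two elements. Its constraint is a disjointness axiom. ∎

#### Proof of Theorem 1, Part 3: construction of the query

We now choose $q$ and add axioms that change neither the MBoxes of Lemma 1 nor the restrictions of the setting. By Lemma 1 and P1, it suffices that each $D_i$ receive the label $\ell(i)$, that each $C_j$ receive the label $\lambda(j)$, and that $N_X=\bigcap X(\mathcal A)$ entail $q$ iff $b_X=1$. Note that $N_{\mathsf R}=\{r\}$ and $N_{\mathsf{MR}}=\{r,m\}$.

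**The explicit case.** Let $q=Q(a)$. Add $r\sqsubseteq Q$ if $b_{\mathsf R}=1$, and $m\sqsubseteq Q$ if $b_{\mathsf{MR}}=1$.

By P4, any $D_i$ or $C_j$ containing the left-hand side of an added axiom already contains $Q$. When $\sigma(r)=J$, this uses $b_{\mathsf R}\le b_{\mathsf{CR}}\le b_{\mathsf{RC}}$, from P1 and P5. So these sets stay closed, and Lemma 1 still holds.

If $\lambda(j)=+$, then $C_j$ contains $Q$. Otherwise $\lambda(j)=-$ by P6, and $C_j$ is inconsistent with $Q$ by maximality. For $D_i$ there are three cases.

- If $\ell(i)=+$, then $Q\in D_i$.
- If $\ell(i)=-$, then $\lambda(i)=-$. The scopes of $k_i$ and $Q$ are disjoint, so $D_i$ has label $-$.
- If $\ell(i)={?}$, then $\lambda(i)=+$. Thus $Q\in C_i\setminus D_i$, and $D_i$ has label $?$.

The set $N_{\mathsf R}$ entails $q$ iff $b_{\mathsf R}=1$. Since $b_{\mathsf R}\le b_{\mathsf{MR}}$, the set $N_{\mathsf{MR}}$ entails $q$ iff $b_{\mathsf{MR}}=1$. For the other modifiers, $N_X$ entails $q$ iff $\Sigma_X=\{+\}$, which is equivalent to $b_X=1$ by P4 and P6. This completes the explicit case, which we exclude from now on.

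**Lemma 3.** *There is a family $\mathcal O$ of nonempty sets of symbols, called objections, such that $D_i$ includes an objection iff $\ell(i)=-$, and $C_j$ includes one iff $\lambda(j)=-$. Under DL, all objections are singletons. Without DL, each is included in exactly one $C_j$.*

*Proof.* In both cases, take $\{k_i\}$ for each $i$ with $\ell(i)=-$. For such $i$ we also have $\lambda(i)=-$.

Without DL, add the sets $C_j$ with $\lambda(j)=-$. No $C_j$ is included in another one. Nor is it included in any $D_i$, since no $D_i$ contains both $g^1$ and $g^2$. The claim follows.

Under DL, add $\{h_j^1\}$ for each $j\in H$ with $\lambda(j)=-$, and add $\{g^1\}$ if $\Sigma_{\mathsf{RC}}=\{-\}$. A source of any of these symbols is a donor of colour $-$, and exists only under JUS. By P5, both $\ell$ and $\lambda$ equal $-$ on such a donor. Hence objections occur only in the intended sets. Conversely, if $\lambda(j)=-$, then $j\in H$, or $\ell(j)=-$, or $\Sigma_{\mathsf{RC}}=\{-\}$. In each case $C_j$ includes an objection. ∎

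**The case where GR holds and $+\notin\Sigma_{\mathsf{RC}}$.** By P1–P4, no $\Sigma_X$ contains $+$ and all $b_X$ are $0$. Take a fresh concept name $Q$, let $q=Q(a)$, and add $(\sqcap O)\sqcap Q\sqsubseteq\bot$ for each $O\in\mathcal O$. Under DL these are disjointness axioms. They do not affect Lemma 1, since $Q$ is never derived. A closed consistent set of symbols never entails $q$, and contradicts it iff it includes an objection. Lemma 3 concludes this case.

**The case without GR.** Call the sets $D_i$, $C_j$ and $N_X$ *test sets*. They are consistent. Declare $D_i$ *positive* if $\ell(i)=+$, $C_j$ positive if $\lambda(j)=+$, and $N_X$ positive if $b_X=1$. For $O\in\mathcal O$, put
$$\Gamma_O=\bigcup\{C_j: O\subseteq C_j\}.$$

**Lemma 4.** *Test sets are closed. A positive test set is included neither in a non-positive test set nor in any $\Gamma_O$.*

*Proof.* Each filling added at least two indices. Besides $N_{\mathsf R}=\{r\}$ and $N_{\mathsf{MR}}=\{r,m\}$, the table of symbols therefore gives
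$$N_{\mathsf{CR}}=\{r,c\},\quad N_{\mathsf{CMR}}=\{r,c,m\},\quad N_{\mathsf{MCMR}}=\{r,c,m,u\},\quad N_{\mathsf{MCR}}=\{r,c\}\cup W.$$
The set $N_{\mathsf{RC}}$ consists of $g^1,g^2$, together with $r,c$ if DL and JUS both hold. Finally, $N_{\mathsf{MRC}}=N_{\mathsf{RC}}\cup Z^1\cup Z^2$. None of these sets contains a symbol $k_i$, so they are closed.

A positive $D_i$ is included only in the test sets $D_i$ and $C_i$, and $\lambda(i)=+$. A set $C_j$ is included in no other $C_{j'}$ and in no $D_i$. It is not included in any $N_X$ either, since each $N_X$ lies in at least two of the sets $C_{j'}$.

Consider a positive $N_X$. By the list above, the inclusions between intersections are generated by
$$N_{\mathsf R}\subseteq N_{\mathsf{CR}},\qquad N_{\mathsf{MR}}\subseteq N_{\mathsf{CMR}},\qquad N_{Y}\subseteq N_{Y'}\ \text{ for }Y'\lhd Y,$$
together with $N_{\mathsf{CR}}\subseteq N_{\mathsf{RC}}$ if DL and JUS both hold. By P1, P2 and P5, every intersection including $N_X$ is positive.

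By P4, $\Sigma_X=\{+\}$. Suppose first that $X\notin\{\mathsf{RC},\mathsf{MRC}\}$. Then any $D_i$ or $C_j$ including $N_X$ has its index in $I_X$, hence is positive, with one exception. The exception arises when $X\in\{\mathsf R,\mathsf{CR}\}$ and both DL and JUS hold. There $b_{\mathsf{RC}}=1$, so every $C_j$ is positive.

Suppose next that $X\in\{\mathsf{RC},\mathsf{MRC}\}$. Then no $D_i$ includes $N_X$. If $X=\mathsf{RC}$, all $C_j$ are positive. If $X=\mathsf{MRC}$, the sets $C_j$ including $N_X$ have $j\in H^*$ and are positive.

It remains to consider $\Gamma_O$. Without DL, it is a single non-positive $C_j$, which has been treated. Under DL, write $O=\{x\}$, and suppose that a positive test set $B$ is included in $\Gamma_O$. The scopes of the symbols of $B\cup\{x\}$ then intersect pairwise. By Lemma 2, $B\cup\{x\}\subseteq C_j$ for some $j$. By Lemma 3, $\lambda(j)=-$, contradicting what we have just proved. ∎

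Let $\mathcal F$ consist of the empty set, the non-positive test sets and the sets $\Gamma_O$. Take a fresh role $P_F$ for each $F\in\mathcal F$, and add the axioms
$$x\sqsubseteq\exists P_F\quad(F\in\mathcal F,\ x\text{ a symbol outside }F),\qquad\quad (\sqcap O)\sqcap\exists P_{\Gamma_O}\sqsubseteq\bot\quad(O\in\mathcal O).$$
Under DL, these are DL-Lite$_R$ axioms. The query is
$$q=\bigwedge_{F\in\mathcal F}\exists y_F\,P_F(a,y_F).$$
The new positive axioms yield no new ground atoms, so closures are unchanged.

Let $B$ be a set of symbols that is closed and consistent w.r.t. $\mathcal T_0$. Consider the interpretation in which $a$ satisfies exactly the symbols of $B$, and has a fresh $P_F$-successor exactly when $B\not\subseteq F$. It satisfies $\mathcal T_0$ and the new positive axioms. It also satisfies the new constraints, because $O\subseteq B$ implies $B\subseteq\Gamma_O$. Hence consistent sets stay consistent, and Lemma 1 still holds.

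The new positive axioms and this model show that $B$ entails $q$ iff it is included in no member of $\mathcal F$. Test sets are nonempty, so by Lemma 4 a test set entails $q$ iff it is positive.

If $B$ includes an objection, it contradicts $q$. Otherwise, giving $a$ a fresh successor for every role $P_F$ yields a model of the TBox, $B$ and $q$. By Lemma 3, the sets $D_i$ and $C_j$ with label $-$ are therefore the intended ones. All labels and bits are as required, which proves Theorem 1. ∎

### Section 4: Pairwise and Joint Comparison w.r.t. Productivity

**Proof of Propositions 1 and 2.** The arrows between $\mathsf R$ and $\mathsf{CR}$, and between $\mathsf{MR}$ and $\mathsf{CMR}$, follow from P1. Those for $X\lhd Y$ follow from P2, and $\mathsf R\to\mathsf{RC}$ follows from P3. The two restricted arrows follow from P5 and P7. Proposition 2 follows from the definition of thresholds, P4 and P6. ∎

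**Proof of Theorem 2.** Realizable sets are upward closed by the two propositions. Conversely, let $U$ be upward closed. We build a profile accepted exactly by the members of $U$.

Set $b_X=1$ iff $\langle X,\cap\rangle\in U$. For each $\theta\in\Theta$, fix a rational $\rho_\theta$ strictly between $\theta$ and the next element of $\Theta\cup\{1\}$. Define
$$f_X=\begin{cases}1&\text{if }\langle X,\forall\rangle\in U,\\ 0&\text{if }\langle X,\exists\rangle\notin U,\\ \rho_\theta&\text{otherwise, for the largest }\theta\text{ with }\langle X,t_\theta\rangle\in U.\end{cases}$$
Put $v_X(+)=f_X$. The remaining weight goes to a single label, the same for all $X$: it is $-$ if GR holds and $f_{\mathsf{RC}}<1$, and $?$ otherwise. Since $U$ is closed under Proposition 2, the accepting semantics are exactly those of $U$.

We check the conditions of Theorem 1.

- P1 and all inequalities between bits follow from Table 1.
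- For $X\lhd Y$, row $\exists$ shows that $f_X>0$ implies $f_Y>0$, and row $\forall$ shows that $f_X<1$ implies $f_Y<1$. This gives P2.
- Row $\exists$ gives P7, and P3 for the label $+$. If the label $-$ is used, it belongs to $\Sigma_{\mathsf{RC}}$, which completes P3.
- Proposition 2 gives P4 and the first part of P6. Under GR, $?\notin\Sigma_{\mathsf{RC}}$ by construction, which gives the second part.
- For the second part of P5, let $-\in\Sigma_{\mathsf{RC}}$. Then GR holds and $f_{\mathsf{RC}}<1$. The chain of basic inclusions
$$\langle\mathsf R,\forall\rangle\sqsubseteq\langle\mathsf{CR},\forall\rangle\sqsubseteq\langle\mathsf{CR},\cap\rangle\sqsubseteq\langle\mathsf{RC},\cap\rangle\sqsubseteq\langle\mathsf{RC},\forall\rangle$$
gives $f_{\mathsf R}<1$, so $-\in\Sigma_{\mathsf R}$.

Theorem 1 now proves item 1. For item 2, the semantics reachable from $S$ by basic inclusions form an upward closed set. An instance realizing it is accepted by $S$ and by no unreachable semantics. ∎

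**Proof of Corollary 1.** The relation stated by Baget et al. (2016a, Figures 4–7 and Theorem 2) is generated by our unrestricted basic inclusions together with $\langle\mathsf{CR},s\rangle\sqsubseteq\langle\mathsf{RC},s\rangle$ for $s\in\{\cap,\forall,maj\}$. These three generators add the following pairs, for each $X\in\{\mathsf R,\mathsf{CR}\}$:

- from $\langle X,\cap\rangle$ to the seven semantics on $\mathsf{RC}$ or $\mathsf{MRC}$ other than $\langle\mathsf{RC},\exists\rangle$;
- from $\langle X,\forall\rangle$ to the five of these whose strategy is not $\cap$;
- from $\langle X,maj\rangle$ to $\langle\mathsf{RC},maj\rangle$.

This makes $14+10+2=26$ pairs. By Theorem 2, all of them fail without restrictions, under DL alone and under JUS alone. Under DL and JUS together, exactly the first 14 hold. ∎

**Proof of Theorem 3.** Rule N1 is valid by definition. By P1–P3 and P5, if $X\preceq Y$ and $-\in\Sigma_X$, then $-\in\Sigma_Y$. This gives N2. Rule N3 follows from P2 and P6.

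Conversely, let $U$ be closed. Define $b_X$ and $v_X(+)=f_X$ as in the proof of Theorem 2. Call $X$ *quiet* if $X\preceq Y$ for some $Y$ with $\langle Y,nob\rangle\in U$. Assign the weight $1-f_X$:

- to $?$, if $X$ is quiet;
- to $-$, if $X$ is not quiet, GR holds and $X\in\{\mathsf{RC},\mathsf{MRC}\}$;
- in equal parts to $?$ and $-$, otherwise.

By N1, $f_X=1$ implies that $X$ is quiet. So $-\in\Sigma_X$ iff $X$ is not quiet. Thus $\langle X,nob\rangle$ accepts the profile iff $X$ is quiet and $\langle X,\exists\rangle\in U$. By N1 and N2, this is equivalent to $\langle X,nob\rangle\in U$.

The requirements on bits and on the label $+$ are checked as before. Quietness passes downward along $\preceq$. This gives the equalities in P1 and the requirements on the label $-$ in P2, P3 and P5. Only the label $?$ remains.

Under GR, we claim that a quiet $X\in\{\mathsf{RC},\mathsf{MRC}\}$ has $f_X=1$. Let $Y$ witness that $X$ is quiet. If $Y\in\{X,\mathsf{RC}\}$, the claim follows from N3 and row $\forall$ of Table 1. Otherwise DL and JUS hold and $Y\in\{\mathsf R,\mathsf{CR}\}$. Then N1 and row $\exists$ give $\langle\mathsf{RC},\exists\rangle\in U$, and N2 gives $\langle\mathsf{RC},nob\rangle\in U$, so the previous case applies.

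Hence, under GR, neither $\Sigma_{\mathsf{RC}}$ nor $\Sigma_{\mathsf{MRC}}$ contains $?$. This completes P6, and P2 for $\mathsf{MRC}\lhd\mathsf{RC}$. In every other case of $X\lhd Y$, if $?\in\Sigma_X$ then $f_X<1$, hence $f_Y<1$ and $?\in\Sigma_Y$.

By Theorem 1, $U$ is realizable. The last statement follows by realizing the least closed set containing $S$. ∎
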